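# Exploiting Partial Mediators with Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal bandit algorithms replace the number of actions $K$ in the regret by the number of values $n$ of an observed variable, provided that this variable $d$-separates the action from the reward. Measured mediators seldom carry the whole effect of an intervention. We ask what a mediator is worth when it explains only a proportion $\rho$ of each action's suboptimality, the rest being an additive direct effect. Up to logarithmic factors, the minimax regret over $T$ rounds is $\min\{\sqrt{nT}/\rho,\sqrt{KT},T\}$, so any fixed proportion gives the same rate as $d$-separation. We then determine which guarantees can hold simultaneously for different values of $\rho$, and attain all of them with one algorithm. The price of not knowing $\rho$ is a factor $\min\{1/\kappa,K/n\}^{1/4}$, where $\kappa$ is the overlap between the mediator's distributions under different actions. With constant overlap, one algorithm is therefore nearly minimax optimal at every level between $\sqrt{nT}$ and $\sqrt{KT}$.

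## 1 Introduction

An experimenter choosing among many interventions can often measure a variable through which they act, such as a biomarker for a drug or gene expression for a genome edit. If the interventions affect the outcome only through this variable, trials of one intervention are informative about the others. Usually the variable carries part of the effect, and other pathways carry the rest. Work on surrogate endpoints accordingly moved from requiring full mediation [23] to measuring the *proportion* mediated [12]. What is a mediator worth to a sequential experimenter if it explains only, say, a third of the differences between interventions?

Bandits with post-action contexts make this question precise. With $K$ unrelated actions, the minimax regret is of order $\sqrt{KT}$. Suppose that a context with $n$ values is observed after each action, that its distribution under each action is known, and that it $d$-separates the action from the reward. Then C-UCB has regret $\tilde O(\sqrt{nT})$ [21]. Bilodeau, Wang and Roy [6] isolated the underlying *conditionally benign* property. They showed that C-UCB can have linear regret without it, and that no algorithm attains both rates. Liu, Attias and Roy [20] found the optimal trade-off: the product of the benign and worst-case regrets is of order $KT$.

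These results distinguish only two cases. A context that mediates a third of every effect receives the same guarantee as a useless one, and the usual tools do not improve on this. Pooling rewards by context mixes the direct effects of different actions. Treating the problem as a misspecified linear bandit discards the realized contexts, which turns out to cost $\sqrt{KT}$. Moreover, when two actions produce different contexts, the mediated part of their difference need not be identifiable.

**Contributions.** We call an environment *$\rho$-mediated* if direct effects are additive and the context explains at least a proportion $\rho$ of the gap between the best action and each other action. Our results, which are tight up to logarithmic factors, are as follows.

- (a) The minimax regret is $\min\{\sqrt{nT}/\rho,\sqrt{KT},T\}$. Our algorithm, fixed-effects elimination (FEE), attains it without any identifiability assumption. Neither C-UCB nor any reduction to linear bandits does.
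- (b) We characterize the full Pareto frontier over all levels $\rho$, together with the unrestricted worst case. It is described by pairwise inequalities, and FEE attains every point. The frontier of [20] is the case of the single level $\rho=1$.
- (c) The price of adapting to $\rho$ is $\min\{1/\kappa,K/n\}^{1/4}$, where $\kappa$ is the pairwise overlap of the context distributions.

**Impact.** The gains of causal bandits survive direct effects that are larger than the mediated ones. Our results also locate the obstacles to adaptation. One is the *surrogate paradox* [7], in which the context points away from the best action. The other is a lack of overlap. Either one alone forces the trade-off of [20]. In additive environments with both excluded, adaptation costs only logarithmic factors, even though the class still contains every classical $K$-armed bandit.

## 2 Preliminaries

### 2.1 Problem Setting

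We use the setting of [6]. The action set $\mathcal A$ has size $K$, the context set $\mathcal Z$ has size $n$, and we assume $2\le n\le K$ and $T\ge2$. An *environment* $\nu$ consists of a distribution $\nu_a$ on $\mathcal Z\times[0,1]$ for each action. On round $t$, the experimenter chooses $A_t$ and observes a fresh draw $(Z_t,Y_t)\sim\nu_{A_t}$.

A policy may be randomized. It is given $T$ and the marginals $q=(q_a)$, where $q_a$ is the law of $Z$ under $\nu_a$. Write $\theta_a=\mathbb E_{\nu_a}[Y]$, $\theta^*=\max_a\theta_a$ and $\Delta_a=\theta^*-\theta_a$. The *regret* is
$$R_{\nu,\pi}(T)=\mathbb E\sum_{t=1}^T\Delta_{A_t}.$$

An environment is *conditionally benign* if the law of $Y$ given $Z$ is the same under every action. The marginals *have overlap* $\kappa\in[0,1]$ if
$$\sum_z\min\{q_a(z),q_b(z)\}\ge\kappa\qquad\text{for all }a,b.$$
Every $q$ has overlap $0$. If each intervention fails with probability $\kappa$ and then leaves the context at its baseline distribution, $q$ has overlap $\kappa$.

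For $\rho\in[0,1]$, define the *effective number of actions*
$$K_\rho=\min\{K,\;n/\rho^2\}.$$
We set $x/0=\infty$ for $x>0$. Logarithms are natural, and $C$ denotes a universal constant whose value may change between appearances.

### 2.2 Specific Algorithms

C-UCB [21, 6] plays an action maximizing $\sum_zq_a(z)U(z)$. Here $U(z)$ is the average reward seen with context $z$ (zero if there is none) plus $\sqrt{\log T/N(z)}$, and $N(z)$ is the larger of $1$ and the number of observations of $z$.

FEE has two ingredients. Set
$$L=\lceil4\log T\rceil,\qquad N_\ell=4^\ell nL,\qquad\gamma_\ell=4\cdot2^{-\ell}\sqrt L=4L\sqrt{n/N_\ell}.$$

**Within-action regression.** Two plays of the same action give $(Z,Y)$ and $(Z',Y')$. We store them as an edge $(Z,Z')$, labelled $Y-Y'$, of a multigraph on $\mathcal Z$. Given such edges, let
$$x_i=e_{Z_i}-e_{Z_i'},\qquad\Lambda=\sum_ix_ix_i^\top,\qquad\hat\mu=\Lambda^+\sum_ix_i(Y_i-Y_i'),$$
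where $e_z$ is a standard basis vector and $\Lambda^+$ is the pseudoinverse. The *effective resistance* $\operatorname{res}(z,z')$ is $(e_z-e_{z'})^\top\Lambda^+(e_z-e_{z'})$ if $z$ and $z'$ are connected, and $\infty$ otherwise. Define
$$w(a,z)=\sum_{z'}q_a(z')\min\{\operatorname{res}(z,z'),1\},\qquad w(a)=\sum_zq_a(z)\,w(a,z).$$
For $z$ in the support of $q_a$, let $I(a,z)$ be the closed interval with radius $\sqrt{L\,w(a,z)}$ and centre
$$\sum_{z':\ \operatorname{res}(z,z')<1}q_a(z')\big(\hat\mu(z')-\hat\mu(z)\big).$$

**A benchmark.** FEE stores an *incumbent* action $\hat a$ and a lower confidence bound $v$ on its mean. The call $\mathrm{Benchmark}(\mathcal B,N)$ runs UCB afresh for $N$ rounds on the set consisting of $\mathcal B$ and the current incumbent. An action played $j$ times in this call with average reward $\bar Y$ has index $\bar Y+\sqrt{L/j}$, and an unplayed action has index $\infty$. Whenever an action has $\bar Y-\sqrt{L/j}>v$, this value replaces $v$ and the action becomes the incumbent.

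> **Algorithm 1: FEE.** The inputs are $q$, $T$, a warm-up length $T_0$, and a schedule $0\le r_1\le r_2\le\dots\le1$.
>
> Set $S=\mathcal A$ and $v=0$. Choose $\hat a$ arbitrarily, and give all actions the same arbitrary *anchor* in $\mathcal Z$. Run $\mathrm{Benchmark}(\mathcal A,T_0)$. Then run phases $\ell=1,2,\dots$ until round $T$, making all arbitrary choices by a fixed ordering.
>
> 1. **Group.** If $K_{r_\ell}=K$, split $S$ into singleton *cells* and set $s_\ell=0$. Otherwise, split $S$ into cells by anchor and set $s_\ell=\gamma_{\ell-1}/r_\ell$.
> 2. **Compare.** Run $\mathrm{Benchmark}(\mathcal B,N_\ell)$, where $\mathcal B$ contains one action from each cell.
> 3. **Regress.** Start from the empty graph. While some $a\in S$ has $w(a)>4^{-\ell}$, play it three times. Add the edge given by the first two plays, and append the third reward to this phase's record for the cell of $a$. If that record has $j$ entries and their average is below $v-s_\ell-\sqrt{L/j}$, delete the whole cell from $S$.
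> 4. **Prune.** Simultaneously delete every $a\in S$ for which $I(a,z)$ lies strictly below $I(b,z)$, for some $b\in S$ and some $z$ in both supports. Anchor each remaining $a$ at a minimizer of $w(a,\cdot)$ over the support of $q_a$.

Taking differences within an action cancels its direct effect, and the resistance bounds the variance of the resulting comparison between two contexts. The graph may never become connected. However, Step 3 brings the contexts of each surviving action close to a single anchor, so actions that share an anchor can be compared on their mediated effects.

There are only $n$ anchors, which lets Step 2 compare the cells by their actual rewards. The third plays stop the exploration of any cell that is performing badly. The value $r_\ell$ is the proportion mediated that FEE is prepared to assume in phase $\ell$. The running time is polynomial in $K$, $n$ and $T$.

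## 3 Partial Mediation Property

**Definition 3.1.** An environment is *additive* if there are $\mu:\mathcal Z\to\mathbb R$ and $c:\mathcal A\to\mathbb R$ with
$$\mathbb E_{\nu_a}[Y\mid Z=z]=\mu(z)+c(a)\qquad\text{whenever }q_a(z)>0.$$
We then write $m_a=\langle q_a,\mu\rangle$, so that $\theta_a=m_a+c(a)$. For $\rho\in[0,1]$, the environment is *$\rho$-mediated* if, for some such pair $(\mu,c)$ and some optimal action $a^*$,
$$m_{a^*}-m_a\ge\rho\,\Delta_a\qquad\text{for all }a.$$

Additivity is the classical mediation model without interaction [5], for the graph with edges $A\to Z\to Y$ and $A\to Y$. In that model, $m_{a^*}-m_a$ is the natural indirect effect [22] of switching from $a$ to $a^*$. Its ratio to $\Delta_a$ is the proportion mediated.

The classes grow as $\rho$ decreases. Conditionally benign environments are $1$-mediated, with $c=0$. At $\rho=0$, the inequality only rules out a surrogate paradox against $a^*$. Taking $\mu=0$ shows that every bandit whose rewards are independent of its contexts is $0$-mediated.

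Some restriction on interactions is necessary. Without one, the indirect effect depends on the action $b$ at which the direct pathway is held, and even a large proportion mediated at every $b$ can be useless. The proof is in Appendix A.

**Proposition 3.2.** *Let $p$ be prime, $n=p^2$ and $n\le K\le p^{p/4}$. There are marginals $q$ for which every policy has regret at least $\min\{\sqrt{KT},T\}/C$ in some environment with the following property. Its conditional means are given by functions $f_b:\mathcal Z\to[0,1]$, $b\in\mathcal A$, and*
$$\Delta_a/2\le\langle q_{a^*}-q_a,f_b\rangle\le\Delta_a\qquad\text{for all }a,b.$$

## 4 Analysis of Bandit Algorithms

We first treat $\rho$ as known. Proofs are in Appendices A–C. To begin, partial mediation does not rescue C-UCB.

**Theorem 4.1.** *There is a $\tfrac13$-mediated environment in which $\liminf_{T\to\infty}R_{\nu,\text{C-UCB}}(T)/T\ge1/4$.*

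FEE performs as though there were only $K_\rho$ actions. It also tolerates an unknown violation $\xi$ of the mediation inequality, without amplifying it.

**Theorem 4.2.** *Let $\rho\in(0,1]$, and run FEE with $T_0=0$ and $r_\ell\equiv\rho$. In every $\rho$-mediated environment,*
$$R_{\nu,\mathrm{FEE}}(T)\le C(\log T)\sqrt{K_\rho T}.$$
*More generally, if $\nu$ is additive and $\Delta_a\le(\max_bm_b-m_a)/\rho+\xi$ for all $a$, the bound holds with $\xi T$ added.*

For $\rho=0$, ordinary UCB gives the same rate. The next theorem shows that this rate is optimal, and that attaining it requires the realized contexts.

**Theorem 4.3.** *Suppose $n\ge16\log K+3$ and $\kappa\in[0,1/2]$. There are marginals with overlap $\kappa$ such that, for all $\rho$ and $T$, every policy has regret at least*
$$\min\big\{\sqrt{K_\rho T/\log K},\;T\big\}/C$$
*in some $\rho$-mediated environment. If the policy uses only $q$ and its past actions and rewards, the lower bound becomes $\min\{\sqrt{KT},T\}/C$.*

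**Remark 4.4.** In benign environments, the reduction to linear bandits in [20] ignores the realized contexts and loses only logarithmic factors. Under partial mediation, any such reduction loses the whole benefit of the mediator, even when $K$ is exponential in $n$.

## 5 Adaptivity for Partial Mediation

The experimenter will rarely know $\rho$, and may also want protection against environments that satisfy none of our conditions. We now determine which combinations of guarantees are possible.

### 5.1 Achievable Guarantees

**Definition 5.1.** Let $P\subset[0,1]$ be finite and nonempty. Positive targets $(B_\rho)_{\rho\in P}$ and $W\in[\max_\rho B_\rho,\infty]$ are *$\kappa$-admissible* if, for all $\sigma\le\rho$ in $P$,
$$B_\rho B_\sigma\ge T\sqrt{K_\sigma\min\{K_\sigma,\,K_\rho/\kappa\}}\qquad\text{and}\qquad B_\rho W\ge KT.\tag{1}$$

Taking $\sigma=\rho$ recovers the minimax constraint $B_\rho\ge\sqrt{K_\rho T}$.

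**Theorem 5.2 (Main Result).** *Let the targets be $\kappa$-admissible and let $q$ have overlap $\kappa$. Run FEE with*
$$T_0=\lfloor KT^2/W^2\rfloor,\qquad r_\ell=\min\big\{\sigma\in P:\ N_\ell\le K_\sigma T^2/B_\sigma^2\big\},$$
*where $r_\ell=1$ if this set is empty. Its regret is at most $C(\log T)\,W$ in every environment with marginals $q$. For each $\rho\in P$, its regret is at most $C(\log T)^2B_\rho$ in every such environment that is $\rho$-mediated.*

The constant does not depend on $P$.

### 5.2 Necessity of the Constraints

**Theorem 5.3.** *Suppose $n\ge16\log K+3$ and $\kappa\in[0,1/2]$. There are marginals $q$ with overlap $\kappa$ for which the following holds for all $T$ and $0\le\sigma\le\rho\le1$. Let $B_\rho,B_\sigma,W>0$ bound the regret of one policy over the $\rho$-mediated, the $\sigma$-mediated, and all environments with marginals $q$, respectively. Then*
$$B_\rho B_\sigma\ge\frac{T\sqrt{K_\sigma\min\{K_\sigma,K_\rho/\kappa\}}}{C\log K}\quad\text{if }B_\sigma\le\frac T{800},\qquad\quad B_\rho W\ge\frac{KT}C\quad\text{if }W\le\frac T{800}.$$
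*When $\sigma<\rho=1$, it suffices that $B_1$ bound the regret in conditionally benign environments.*

The inequality involving $W$ is essentially that of [20]. Our proof of it uses only additive environments, so a surrogate paradox alone forces that trade-off. Setting $\kappa=\sigma=0$ and $\rho=1$ in the first inequality shows that a lack of overlap alone forces it too, up to the factor $\log K$.

### 5.3 The Price of Adaptation

Two points on the frontier correspond to the two notions of optimality proposed in [6]. We take both up to logarithmic factors and in the worst case over marginals with overlap $\kappa$. The first stays as close as possible to the minimax rate at every level.

**Corollary 5.4.** *Let $\beta=\min\{1/\kappa,K/n\}^{1/4}$. For marginals with overlap $\kappa$, one tuning of FEE has regret at most*
$$C(\log T)^2\,\beta\sqrt{K_\rho T}$$
*in $\rho$-mediated environments, simultaneously for all $\rho\in[0,1]$. Conversely, in the setting of Theorem 5.3 with $T\ge K^2$, a policy with regret at most $\beta'\sqrt{K_\rho T}$ for all $\rho$ must have $\beta'\ge\beta/(C\sqrt{\log K})$.*

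For constant $\kappa$, the same policy thus has regret $\tilde O(\sqrt{nT})$ in benign environments and $\tilde O(\sqrt{KT})$ in all $0$-mediated ones. The second point insists on the benign rate and then does as well as possible elsewhere.

**Corollary 5.5.** *For marginals with overlap $\kappa$, one tuning of FEE has all of the following regret bounds, up to a factor $C(\log T)^2$.*

| Environment | Regret |
|---|---|
| conditionally benign | $\sqrt{nT}$ |
| $\rho$-mediated, for each $\rho\in[0,1]$ | $\sqrt{K_\rho T\,\min\{K_\rho/n,\,1/\kappa\}}$ |
| arbitrary | $K\sqrt{T/n}$ |

The first and last rows are the guarantees of [20]. The middle row is new, and costs only a logarithmic factor in the other two. Given the first row, Theorem 5.3 shows that the others are optimal up to logarithmic factors whenever they are below $T$.

## 6 Related Work

The closest works are [6] and [20], which consider benign and arbitrary environments. Shahverdikondori et al. [24] study best-arm identification in the same two cases. Eldowa et al. [11] and Drazkowski et al. [9] obtain refined and adversarial regret bounds when the reward depends on the action only through the mediator. To our knowledge, the best guarantee previously available for the classes of Definition 3.1 was $\sqrt{KT}$.

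In $n$-dimensional linear bandits, misspecification is amplified by $\sqrt n$ [10, 17]. Errors proportional to the gaps are studied in [18, 19], whose guarantees need a relative error of order at most $1/\sqrt n$. Observing the context lets us handle relative errors as large as $1/\rho$. Semiparametric bandits [14, 13] also remove an additive nuisance term by centring. Their nuisance depends on the round and is removed by randomizing the action, whereas ours depends on the action and is removed using the randomness of the context.

Several of our tools have earlier sources. The identification of regression variances with effective resistances is classical in block designs [4], and resistance is used for graph clustering in [1]. Lemma B.1 is a graph form of the elliptical potential argument [16]. Keeping the design independent of the regression noise follows Auer [2], and the test in Step 3 resembles those used in regret balancing [8]. Our lower bounds adapt the change-of-measure arguments of [15, 6, 20].

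## 7 Discussion

When direct effects are additive, a mediator that explains a fixed share of each gap gives the same regret rate as a $d$-separator. The cost of not knowing that share is governed by overlap, which can be computed from the marginals before the experiment begins.

Our bounds match only up to logarithmic factors. The lower bounds require $n\gtrsim\log K$ and $\kappa\le1/2$, and they concern the hardest marginals with a given overlap. We assume exact marginals, whereas [6] allows approximate ones. We have not optimized constants or evaluated FEE empirically. Finally, Proposition 3.2 rules out arbitrary interactions but leaves room for structured ones, such as direct effects that are additive on the logistic scale.

## Appendix A: Proofs for the Counterexamples

### A.1 Proof of Proposition 3.2

Let $\mathcal Z=\mathbb F_p^2$. Assign to the actions distinct polynomials of degree at most $p/4$, and let $q_a$ be uniform on the graph $S_a$ of the polynomial of $a$. Distinct graphs share at most $p/4$ points.

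For $e\in\mathcal A$ and $\Delta\in(0,1/4]$, use Bernoulli rewards with conditional means
$$f_e=\tfrac12+\Delta\mathbb 1_{S_e},\qquad f_b=\tfrac12+\Delta\mathbb 1_{S_e\setminus S_b}\quad(b\ne e).$$
Then $a^*=e$, and all other gaps equal $\Delta$. For $a\ne e$, the quantity $\langle q_e-q_a,f_b\rangle$ equals $\Delta|S_e\setminus(S_a\cup S_b)|/p$ if $b\ne e$, and $\Delta|S_e\setminus S_a|/p$ if $b=e$. Both lie in $[\Delta/2,\Delta]$.

Each $f_b$ is constant on $S_b$. The contexts are therefore independent of the rewards, and a policy could simulate them itself. What remains is the classical family with one $\mathrm{Ber}(\frac12+\Delta)$ arm among $\mathrm{Ber}(\frac12)$ arms. For a suitable $\Delta$, every policy has regret at least $\min\{\sqrt{KT},T\}/C$ on some member of this family [3, proof of Theorem 5.1]. ∎

### A.2 Proof of Theorem 4.1

Let $\mathcal Z=\{1,2\}\cup\mathcal Z'$ with $|\mathcal Z'|=324$, and use the following actions.

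- Action 1 gives context 1 and reward $1$.
- Action 2 gives context 2 and reward $3/4$.
- Action 3 gives context 1 and reward $1/2$ with probability $1/2$. Otherwise it gives a uniform context in $\mathcal Z'$ and reward $0$.

Add copies of action 2 so that $K\ge n$. Take $\mu(1)=1$, $\mu(2)=3/4$ and $\mu=1/2$ on $\mathcal Z'$, with $c(3)=-1/2$ and $c=0$ elsewhere. On the three actions, $m=(1,\frac34,\frac34)$ and $\theta=(1,\frac34,\frac14)$, so the environment is $\frac13$-mediated.

Draw the infinite sequence of outcomes of action 3 in advance. Let $D\ge0$ be the supremum, over its prefixes, of the number of contexts in $\mathcal Z'$ minus twice the number equal to $1$. By the strong law, $D$ is almost surely finite. Its distribution does not depend on $T$.

Write $N=N(1)$, and let $\bar U$ be the average of $U$ over $\mathcal Z'$. Comparing with action 3, action 1 can be played only if $U(1)\ge\bar U$. By Jensen's inequality,
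$$\bar U\ge\sqrt{\frac{\log T}{1+(2N+D)/324}}.$$
While $N\le64\log T$, we have $U(1)\le9\sqrt{\log T/N}$. Playing action 1 then requires $N\le81+N/2+D/4$, that is, $N\le162+D/2$. So action 1 is played at most $163+D/2$ times during this period.

Suppose $163+D/2\le16\log T$, an event whose probability tends to one. Once $N>64\log T$,
$$U(1)\le\frac12+\frac{16\log T}{2N}+\frac18<\frac34\le U(2),$$
and by induction action 1 is never played again. Every other action has gap at least $1/4$. ∎

## Appendix B: Proofs for the Upper Bounds

We may assume $nL\le T$. Otherwise the regret is at most $T\le\sqrt{nLT}$, which is within every claimed bound. A completed phase lasts at least $N_\ell$ rounds, so every phase that starts has $N_\ell\le4T$. Hence at most $L$ phases start, and over these phases
$$\sum_\ell\sqrt{N_\ell}\le4\sqrt T.\tag{2}$$

### B.1 Concentration

**Lemma B.1.** *Insert at most $T$ edges, one at a time, into the empty multigraph on $\mathcal Z$. Let $X_i$ be the minimum of $1$ and the resistance between the endpoints of edge $i$ just before its insertion. Then $\sum_iX_i\le(n-1)L$.*

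*Proof.* Let $\tau$ be the product, over components, of the number of spanning trees. Initially $\tau=1$. It counts edge sets of one size, which is at most $n-1$, so always $\tau\le T^{n-1}$.

At most $n-1$ edges join different components, and these leave $\tau$ unchanged. By the matrix-tree theorem and the matrix determinant lemma, an edge inside a component multiplies $\tau$ by $1+\operatorname{res}\ge2^{X_i}$. This includes loops, for which $\operatorname{res}=0$. Thus $\sum_iX_i\le(n-1)(1+\log_2T)\le(n-1)L$. ∎

A *record* is either the list of rewards of one action in one call of Benchmark, or the list kept for one cell in one phase.

**Lemma B.2.** *With probability at least $1-2/T$, all of the following hold.*

- (E1) *For every record and every $j$, the average of its first $j$ entries is within $\sqrt{L/j}$ of the average of $\theta_{A_t}$ over those plays.*
- (E2) *In every phase $\ell$, Step 3 starts at most $2N_\ell$ iterations.*
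- (E3) *If $\nu$ is additive with a fixed representation $(\mu,c)$, then at every Step 4, all connected $z,z'$ satisfy*
$$|\hat\mu(z')-\hat\mu(z)-\mu(z')+\mu(z)|\le\sqrt{L\operatorname{res}(z,z')}.$$

*Proof.* For (E1), number the nonempty records in order of first use. There are at most $T$ of them. The record that receives $Y_t$ is determined before round $t$. Azuma–Hoeffding and a union bound over records and lengths give failure probability at most $2T^2e^{-2L}$.

For (E2), fix a phase. The variable $X_i$ of Lemma B.1 has conditional mean $p_i=w(a)>4^{-\ell}$, where $a$ is the action chosen in iteration $i$. Since $X_i\in[0,1]$, the conditional mean of $e^{-X_i}$ is at most $1-(1-e^{-1})p_i\le e^{-p_i/2}$. So $\exp\sum_i(p_i/2-X_i)$ is a nonnegative supermartingale. By Ville's inequality, except with probability $e^{-L}$, at all times
$$\tfrac12\sum_ip_i\le\sum_iX_i+L\le nL.$$
Fewer than $2nL4^\ell=2N_\ell$ edges are therefore inserted. Allowing for one iteration cut off by the horizon gives (E2).

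For (E3), condition on the history before Step 3. The choices made during this step, including when to stop, depend only on the contexts and the third rewards. Condition on these as well. The edges are now fixed, and the first and second rewards are independent with means $\mu(z)+c(a)$.

If $z$ and $z'$ are connected, then $x=e_{z'}-e_z$ lies in the range of $\Lambda$. The terms $c(a)$ cancel in each label, so
$$x^\top(\hat\mu-\mu)=\sum_i\alpha_i(\eta_i-\eta_i'),\qquad\alpha_i=x^\top\Lambda^+x_i,\qquad\sum_i\alpha_i^2=\operatorname{res}(z,z').$$
Here the $\eta_i$ and $\eta_i'$ are independent and centred, and each lies in an interval of length one. By Hoeffding's inequality, the bound fails for this pair with probability at most $2e^{-L}$.

Summing over pairs and at most $T$ phases, the total failure probability is at most $2T^2e^{-2L}+Te^{-L}+Tn^2e^{-L}\le2/T$. ∎

The failure event contributes at most $2$ to the regret. For the rest of this appendix we assume (E1)–(E3).

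### B.2 Accuracy of Pruning

**Lemma B.3.** *In an additive environment, Step 4 never deletes a maximizer of $m$. If $a$ and $b$ survive phase $\ell$ with the same anchor, then $|m_a-m_b|\le\gamma_\ell$. If $q$ has overlap $\kappa$, then any two survivors of phase $\ell$ satisfy $|m_a-m_b|\le\gamma_\ell/\sqrt\kappa$.*

*Proof.* If $z$ and $z'$ lie in the support of $q_a$, then $|\mu(z')-\mu(z)|\le1$, because rewards lie in $[0,1]$. Use this when $\operatorname{res}(z,z')\ge1$, and (E3) otherwise. The centre of $I(a,z)$ then differs from $m_a-\mu(z)$ by at most
$$\sum_{z'}q_a(z')\sqrt{L\min\{\operatorname{res}(z,z'),1\}}\le\sqrt{L\,w(a,z)}.$$
So $m_a-\mu(z)\in I(a,z)$, which proves the first claim.

If $a$ and $b$ both survive and $z$ is in both supports, their intervals intersect. Hence
$$|m_a-m_b|\le2\sqrt{Lw(a,z)}+2\sqrt{Lw(b,z)}\le\sqrt{8L\big(w(a,z)+w(b,z)\big)}.\tag{3}$$
At the end of Step 3, both $w(a)$ and $w(b)$ are at most $4^{-\ell}$. At a common anchor $z$, both $w(a,z)$ and $w(b,z)$ are thus at most $4^{-\ell}$, and (3) gives the second claim.

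Finally,
$$\sum_z\min\{q_a(z),q_b(z)\}\big(w(a,z)+w(b,z)\big)\le2\cdot4^{-\ell}.$$
If $\kappa>0$, some $z$ in both supports therefore has $w(a,z)+w(b,z)\le2\cdot4^{-\ell}/\kappa$. Now (3) gives the third claim. ∎

### B.3 The Cost of a Phase

The next two lemmas hold in every environment. By (E1), we always have $v\le\theta_{\hat a}\le\theta^*$. Also, $v$ never decreases.

**Lemma B.4.** *Consider a call of Benchmark for $N\ge1$ rounds on $k$ actions in total, the best of which has mean $b$. An action $a$ played $j$ times satisfies $j(b-\theta_a)\le3\sqrt{Lj}$, so the total shortfall from $b$ is at most $3\sqrt{LkN}$. If the call is completed, then afterwards $v\ge b-5\sqrt{Lk/N}$.*

*Proof.* The first claim is immediate for $j\le1$. For $j\ge2$, the index of $a$ before its last play was at least $b$. Thus $b-\theta_a\le2\sqrt{L/(j-1)}\le3\sqrt{L/j}$. Cauchy–Schwarz gives the total.

In a completed call, some action $a$ has $j\ge N/k$. Its final lower confidence bound is at least $\theta_a-2\sqrt{L/j}\ge b-5\sqrt{L/j}$. ∎

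For phase $\ell$, let $t_\ell$ be its length and $\mathrm{Reg}_\ell$ the sum of the gaps of its plays. Let $b_\ell$ be the best mean available in Step 2, including that of the incumbent. Put
$$u_\ell=L\sqrt{K_{r_\ell}/N_\ell}.$$
By (E2), $t_\ell\le7N_\ell$. In both cases of Step 1, there are at most $K_{r_\ell}$ cells and $s_\ell\le8u_\ell$.

**Lemma B.5.** *For every phase $\ell$ and every later phase $\ell'$,*
$$\mathrm{Reg}_\ell\le t_\ell(\theta^*-b_\ell)+CL\sqrt{K_{r_\ell}N_\ell}\qquad\text{and}\qquad b_{\ell'}\ge b_\ell-5u_\ell.$$

*Proof.* Step 2 uses at most $2K_{r_\ell}$ actions, and $L\ge2$. By Lemma B.4, its shortfall from $b_\ell$ is at most $3u_\ell N_\ell$, and on completion $v\ge b_\ell-5u_\ell$. Every later Step 2 includes the incumbent, which proves the second claim.

During Step 3, $v$ is constant. Consider a cell whose record ends with $j\ge1$ entries, from actions $a_1,\dots,a_j$. The cell had not been deleted after $j-1$ entries, so (E1) gives
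$$\sum_{i=1}^j(v-\theta_{a_i})\le(j-1)s_\ell+2\sqrt{L(j-1)}+1\le js_\ell+3\sqrt{Lj}.$$
The record lengths sum to at most $2N_\ell$. By Cauchy–Schwarz, the sum of these bounds over cells is at most $19u_\ell N_\ell$.

Each entry accounts for three plays of its action, and the horizon leaves at most two plays unaccounted for. Measuring the shortfall from $b_\ell$ instead of $v$ adds at most $6N_\ell\cdot5u_\ell$. Since $u_\ell N_\ell=L\sqrt{K_{r_\ell}N_\ell}$, the first claim follows. ∎

### B.4 Proof of Theorem 4.2

It suffices to prove the statement with $\xi$. Let $a^\circ$ maximize $m$. We claim that $b_\ell\ge\theta^*-s_\ell-\xi$ in every phase.

Suppose $a^\circ\in S$ at the start of phase $\ell$. Then every action in its cell has gap at most $s_\ell+\xi$. For a singleton cell, this is the hypothesis applied to $a^\circ$. For an anchor cell, it follows from Lemma B.3 when $\ell\ge2$, and from $s_1\ge1$ when $\ell=1$. Step 2 includes a member of this cell, so the claim holds.

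Otherwise, by Lemma B.3, the cell of $a^\circ$ was deleted in Step 3 of an earlier phase $i$. At that moment, (E1) and the previous paragraph give
$$\theta^*-s_i-\xi-\sqrt{L/j}<v-s_i-\sqrt{L/j}.$$
Thus $b_\ell\ge v>\theta^*-\xi$, and the claim holds again.

Since $t_\ell s_\ell\le56u_\ell N_\ell$, Lemma B.5 gives $\mathrm{Reg}_\ell\le\xi t_\ell+CL\sqrt{K_\rho N_\ell}$. Summing with (2) completes the proof. ∎

### B.5 Proof of Theorem 5.2

**Warm-up and arbitrary environments.** Admissibility gives $W^2\ge KT$, so $T_0\le T$. By Lemma B.4, for every $\rho\in P$ the warm-up costs at most
$$3\sqrt{LKT_0}\le3\sqrt L\,KT/W\le3\sqrt L\,B_\rho\le3\sqrt L\,W.$$
If $W>T$, the bound for arbitrary environments is trivial. Otherwise $T_0\ge KT^2/(2W^2)$, so the warm-up ends with $v\ge\theta^*-5LW/T$. Every $b_\ell$ is at least this large. By Lemma B.5 and (2), the phases cost at most $5LW+CL\sqrt{KT}\le CLW$.

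Now fix $\rho\in P$ and a $\rho$-mediated environment. Write $H_\sigma=K_\sigma T^2/B_\sigma^2$. Let $\ell_0\ge1$ be the first index such that $N_{\ell_0}>H_\sigma$ for all $\sigma\in P$ with $\sigma\le\rho$. Then:

- for $\ell<\ell_0$, we have $r_\ell\in P$, $r_\ell\le\rho$ and $N_\ell\le H_{r_\ell}$;
- for $\ell\ge\ell_0$, we have $r_\ell\ge\rho$.

**The optimal action survives until phase $\ell_0$.** The action $a^*$ maximizes $m$. If $a^*\in S$ at the start of phase $\ell$, then Lemma B.3 and Definition 3.1 give, for $a\in S$,
$$\Delta_a\le\frac{\gamma_{\ell-1}}{\rho}\ \text{ if $a$ has the anchor of $a^*$},\qquad\Delta_a\le\frac{\gamma_{\ell-1}}{\rho\sqrt\kappa}\ \text{ in all cases}.\tag{4}$$
For $\ell=1$, these hold because $\gamma_0\ge1$.

If also $\ell<\ell_0$, then $r_\ell\le\rho$, so every action in the cell of $a^*$ has gap at most $s_\ell$. By (E1) and $v\le\theta^*$, Step 3 does not delete this cell. Step 4 does not delete $a^*$ either. By induction, $a^*\in S$ at the start of every phase $\ell\le\ell_0$.

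**Phases before $\ell_0$.** Let $\ell<\ell_0$ and $\sigma=r_\ell$. We bound $\mathrm{Reg}_\ell$ in two ways. First, $b_\ell\ge\theta^*-s_\ell$, so Lemma B.5 gives $\mathrm{Reg}_\ell\le CL\sqrt{K_\sigma N_\ell}$.

Second, every action played in the phase belongs to $S$, except possibly the incumbent used in Step 2. By Lemma B.4, the incumbent's total shortfall from $b_\ell$ is at most $3\sqrt{LN_\ell}$. The second bound in (4) applies to every other play, and also to $\theta^*-b_\ell$. Therefore
$$\mathrm{Reg}_\ell\le\frac{7N_\ell\gamma_{\ell-1}}{\rho\sqrt\kappa}+3\sqrt{LN_\ell}\le CL\sqrt{\frac{nN_\ell}{\rho^2\kappa}}.$$

Since $K_\sigma\le K/\kappa$, we have $\min\{K_\sigma,n/(\rho^2\kappa)\}=\min\{K_\sigma,K_\rho/\kappa\}$. Combining the two bounds with $N_\ell\le H_\sigma$ and (1) gives
$$\mathrm{Reg}_\ell\le CL\,\frac{T\sqrt{K_\sigma\min\{K_\sigma,K_\rho/\kappa\}}}{B_\sigma}\le CLB_\rho.$$
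These phases cost at most $CL^2B_\rho$ in total.

**Phases from $\ell_0$ on.** Suppose phase $\ell_0$ starts, and put $\varepsilon=L\sqrt{K_\rho/N_{\ell_0}}$. Since $N_{\ell_0}>H_\rho$, we have $\varepsilon\le LB_\rho/T$. We claim that $b_{\ell_0}\ge\theta^*-10\varepsilon$.

- If $\ell_0=1$, this holds because $\varepsilon\ge\sqrt L/2$.
- If $K_\rho<K$, phase $\ell_0$ uses anchor cells. By (4), the representative of the cell of $a^*$ has gap at most $\gamma_{\ell_0-1}/\rho=8\varepsilon$.
- If $K_\rho=K$ and $\ell_0\ge2$, phase $\ell_0-1$ used singleton cells, so $b_{\ell_0-1}=\theta^*$. The claim follows from Lemma B.5, since $u_{\ell_0-1}=2\varepsilon$.

For $\ell\ge\ell_0$ we have $K_{r_\ell}\le K_\rho$. In particular $u_{\ell_0}\le\varepsilon$, so Lemma B.5 gives $b_\ell\ge\theta^*-15\varepsilon$ for all these phases, whether or not $a^*$ is later deleted. By Lemma B.5 and (2), they cost at most
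$$15\varepsilon T+CL\sqrt{K_\rho T}\le CLB_\rho,$$
where the last step uses (1) with $\sigma=\rho$. Adding the warm-up and the earlier phases completes the proof. ∎

## Appendix C: Proofs for the Lower Bounds and Corollaries

### C.1 Proof of Theorems 5.3 and 4.3

**Marginals.** Put
$$k=\lceil8\log K\rceil,\qquad J=\Big\lfloor\frac{n-1}{2k}\Big\rfloor,\qquad M=\Big\lfloor\frac{K-1}J\Big\rfloor.$$
The assumptions give $J\ge\max\{1,n/(8k)\}$, $M\ge2$ and $JM\ge K/4$.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}\le1/K$ of $\{0,1\}^k$. Greedy selection therefore gives $M$ words at pairwise distance at least $k/4$; this is the Gilbert–Varshamov argument.

Use a context $0$ and $J$ disjoint blocks $\mathcal Z_g=\{g\}\times[k]\times\{0,1\}$. For each $g\in[J]$ and each selected word $x$, create an action $a=(g,x)$, which we place in *group* $g$. Let $S_a=\{(g,i,x_i):i\in[k]\}$. The marginal $q_a$ puts mass $\kappa$ on $0$ and spreads the rest uniformly over $S_a$. The remaining $K-JM\ge1$ actions are *controls*, and always give context $0$. These marginals have overlap $\kappa$.

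**Base environment.** All rewards are Bernoulli. Fix $0<\delta\le\Delta\le1/100$, and put $h=\rho\delta/(1-\kappa)\le2\rho\delta$. Define $\nu^0$ by
$$\mu(z)=\tfrac12-h\,\mathbb 1\{z\ne0\},\qquad c(a)=-(1-\rho)\,\delta\,\mathbb 1\{a\text{ is not a control}\}.$$
Controls have $m_a=\theta_a=\frac12$. All other actions have $m_a=\frac12-\rho\delta$ and $\theta_a=\frac12-\delta$. So $\nu^0$ is $\rho$-mediated, and it is conditionally benign when $\rho=1$.

**Alternatives.** For an action $e$ in group $g$, put $\lambda=16\sigma\Delta$ and $\phi=h\mathbb 1_{\mathcal Z_g}+\lambda\mathbb 1_{S_e}$. Define $\nu^e$ by
$$\mu^e=\mu+\phi,\qquad c^e(a)=c(a)-\langle q_a,\phi\rangle+(\delta+\Delta)\mathbb 1\{a=e\}.$$
All conditional means are within $23\Delta\le1/4$ of $1/2$.

The mean of $e$ becomes $\frac12+\Delta$, and every other action keeps its mean. Hence $e$ is optimal and the other gaps lie in $[\Delta,2\Delta]$. The mediated values satisfy
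$$m^e_e=\tfrac12+(1-\kappa)\lambda,\qquad m^e_a\le\tfrac12+\tfrac34(1-\kappa)\lambda\quad(a\ne e),$$
because $|S_a\cap S_e|\le3k/4$ within group $g$, and $m^e_a\le\frac12$ outside it. So $m^e_e-m^e_a\ge\lambda/8=2\sigma\Delta$, and $\nu^e$ is $\sigma$-mediated.

**Information.** For $y\in[1/4,3/4]$, we have $\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\le\frac{16}3(x-y)^2$. The marginals are the same in both environments, so
$$\mathrm{KL}(\nu^0_a\,\|\,\nu^e_a)\le\tfrac{16}3\Big(\operatorname{Var}_{q_a}(\phi)+4\Delta^2\,\mathbb 1\{a=e\}\Big).\tag{5}$$
The variance is zero unless $a$ is in the group of $e$. In that case it is at most $\mathbb E_{q_a}(\phi-h)^2\le\kappa h^2+\lambda^2$.

Choose
$$\Delta=\frac{8B_\sigma}T,\qquad\delta=\Delta\min\Big\{1,\sqrt{\frac{K_\rho}{\kappa K_\sigma}}\Big\}.$$
Since $\rho^2K_\rho\le n$ and $\sigma^2K_\sigma\le n$, we get $\kappa h^2+\lambda^2\le260\,n\Delta^2/K_\sigma$.

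Let $\mathbb P_0$ and $\mathbb P_e$ be the laws of the history, and let $\bar N$ be the expected number of plays of non-controls under $\mathbb P_0$. By the chain rule [16, Lemma 15.1], $\mathrm{KL}(\mathbb P_0\|\mathbb P_e)$ is the sum of the divergences in (5), weighted by the expected numbers of plays under $\mathbb P_0$. Averaging over $e$ gives
$$\frac1{JM}\sum_e\mathrm{KL}(\mathbb P_0\|\mathbb P_e)\le C\bar N\Delta^2\Big(\frac n{JK_\sigma}+\frac1{JM}\Big)\le\frac{Ck\bar N\Delta^2}{K_\sigma}.\tag{6}$$

**Testing.** Let $E_e$ be the event that $e$ is played more than $T/2$ times. The regret bound in $\nu^e$ gives $(\Delta T/2)\,\mathbb P_e(E_e^c)\le B_\sigma$, so $\mathbb P_e(E_e)\ge3/4$. The events $E_e$ are disjoint, so the average of $\mathbb P_0(E_e)$ is at most $1/(JM)\le1/2$.

The average total variation distance between $\mathbb P_0$ and $\mathbb P_e$ is thus at least $1/4$. By the inequalities of Pinsker and Jensen, the left side of (6) is at least $1/8$. Therefore
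$$B_\rho\ge\delta\bar N\ge\frac{\delta K_\sigma}{Ck\Delta^2}\ge\frac{T\sqrt{K_\sigma\min\{K_\sigma,K_\rho/\kappa\}}}{Ck\,B_\sigma}.$$
This is the first inequality of Theorem 5.3.

For the second, repeat the argument with $\phi=0$ and $\delta=\Delta=8W/T$. The alternatives are still additive. The variance term in (5) vanishes, so the bound in (6) becomes $C\bar N\Delta^2/K$. Hence $B_\rho W\ge KT/C$.

**Theorem 4.3.** The first claim is the case $\sigma=\rho$ above, for which $\delta=\Delta$. For a policy that ignores the realized contexts, apply the same argument to the history of actions and rewards. Each action $a\ne e$ has the same Bernoulli reward law in $\nu^0$ and $\nu^e$, so the variance term is again absent. This gives $B_\rho^2\ge KT/C$ unless $B_\rho>T/800$. ∎

### C.2 Proof of Corollaries 5.4 and 5.5

Let $P$ consist of $0$ and the numbers $1,\frac12,\frac14,\dots$ that are at least $\sqrt{n/K}$. For each $\rho\in[0,1]$, there is $\rho'\le\rho$ in $P$ with $K_{\rho'}\le4K_\rho$. A $\rho$-mediated environment is $\rho'$-mediated, so it suffices to prove the upper bounds on $P$.

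Write $B_\rho=\beta_\rho\sqrt{K_\rho T}$. The first constraint in (1) becomes
$$\beta_\rho\beta_\sigma\ge\sqrt{\min\{K_\sigma/K_\rho,\,1/\kappa\}}.$$
Since $n\le K_\rho\le K_\sigma\le K$, it holds for $\beta_\rho\equiv\beta$. Taking $W=\infty$ in Theorem 5.2 gives the upper bound of Corollary 5.4.

The constraint also holds for $\beta_\rho=\sqrt{\min\{K_\rho/n,1/\kappa\}}\ge1$. With this choice, $\sqrt{nT}\le B_\rho\le K\sqrt{T/n}$, so $W=K\sqrt{T/n}$ is admissible. This proves Corollary 5.5.

For the converse in Corollary 5.4, first suppose $\beta'\sqrt{KT}>T/800$. Since $T\ge K^2$, we get $\beta'>\sqrt K/800\ge\beta/800$. Otherwise, Theorem 5.3 with $\sigma=0$ and $\rho=1$ gives $\beta'^2\ge\beta^2/(C\log K)$. ∎
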